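# Causal inference at a QTL hot spot: A sharp sample size exponent for complete phenotype networks with random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative trait loci (QTLs) break distribution equivalence among causal phenotype networks, but graphical criteria do not say how many individuals are needed to exploit this. We answer the question for a homogeneous conditional Gaussian regression model with one QTL and a complete network of $T$ phenotypes. The causal order is random, the concentration matrix is Wishart, direct QTL effects are Gaussian, and each phenotype lacks a direct effect with probability $c$. Here the QTL determines all but $O(T)$ of the $\binom T2$ arrows on average. We prove that the sample size needed to orient all but a vanishing fraction of them is $T^{1+2/c+o(1)}$. Below this exponent every procedure misdirects a positive fraction of the arrows, even if it is given the genetic architecture, and the fraction approaches one half as $c\to0$. Above it, one estimator recovers almost all of the network and of the architecture. When the causal order is known, a sample size growing faster than $T$ suffices for almost all of the architecture.

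## 1. Introduction

Genotypes in an experimental cross are randomized, and they can be used to orient causal relationships among phenotypes [Schadt et al. (2005)]. Chaibub Neto, Keller, Attie and Yandell (2010) formalized this idea with homogeneous conditional Gaussian regression (HCGR) models. They showed that QTLs separate Markov equivalent networks when adjacent phenotypes have different sets of QTLs. They also proposed the QTLnet algorithm, which infers the network and the genetic architecture together. One of their goals was to tell direct from indirect effects at a hot spot, a locus to which many correlated phenotypes map. They identified computation as the obstacle to handling large networks.

In this paper we ask how far this program can be taken with unlimited computation. For a complete network of $T$ phenotypes, their sufficient condition calls for at least $\log_2T$ QTLs. Yet a single QTL with a random set of direct targets already determines almost every arrow. We find the statistical cost of relying on that one QTL.

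Suppose that the coefficients come from the usual conjugate prior and that a proportion $c$ of the phenotypes have no direct QTL effect. The required sample size is then $T^{1+2/c+o(1)}$. The exponent always exceeds 3. It equals 5 when half of the effects are indirect and 21 when a tenth are. The difficulty arises at typical parameter values, because among the $T!$ causal orders many wrong ones make the QTL effects appear to vanish by accident.

The closest earlier results show that nearly unfaithful distributions rule out uniform consistency [Robins et al. (2003)] and occupy a large volume [Uhler et al. (2013)]. The first is a worst-case statement, and the second bears on algorithms that test partial correlations. Our bound is an average-case statement about all procedures, and its exponent is attained.

Section 2 describes the model and Section 3 the conditional mapping statistic. Section 4 gives the lower bound and Section 5 the matching estimator. The Discussion covers related work and limitations. All proofs are in the Supplement that follows it.

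## 2. HCGR model for a hot spot

Consider $n$ individuals from a backcross, with observed QTL genotypes $q_i\in\{-1,1\}$, which we treat as fixed. Number the *positions* in the causal order from downstream to upstream, so that the parents of position $t$ are $t+1,\dots,T$. The phenotypes satisfy

$$R_{tt}\,y_{ti}+\sum_{v>t}R_{tv}\,y_{vi}=\theta_t\,q_i+e_{ti},\qquad e_{ti}\sim N(0,1).\tag{2.1}$$

This is an HCGR model with regression coefficients $-R_{tv}/R_{tt}$ and residual variances $R_{tt}^{-2}$. The direct QTL effect $\theta_t$ is measured in residual standard deviations.

Fix $c\in(0,1)$. The errors and the following quantities are drawn independently.

- The matrix $R$ is upper triangular, with $R_{tv}\sim N(0,1)$ for $t<v$ and $R_{tt}\sim\chi_{2T-t+1}$.
- With probability $c$, position $t$ is *indirect*: $z_t=1$ and $\theta_t=0$. Otherwise it is *direct*: $z_t=0$ and $\theta_t\sim N(0,1)$.
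- The phenotype in position $t$ receives the label $\pi(t)$, where $\pi$ is a uniform random permutation.

The data $D$ consist of the genotypes and the labeled phenotypes.

*Remarks.* (1) By Bartlett's decomposition [Muirhead (1982)], the concentration matrix $R'R$ is standard Wishart with $2T$ degrees of freedom. Its condition number is bounded with high probability, so collinearity plays no role. (2) Priors of this kind are the standard ones for Gaussian networks [Geiger and Heckerman (2002)]. (3) Throughout, $c$ is fixed and known, and $T\to\infty$.

The *arrow error* of a procedure is the expected proportion of the $\binom T2$ phenotype pairs that it orients wrongly. Its *architecture error* is the expected proportion of phenotypes that it wrongly classifies as direct or indirect.

Two directed acyclic graphs are Markov equivalent exactly when their skeletons and v-structures agree [Verma and Pearl (1990)]. Call a maximal interval of positions on which $z_t$ is constant a *run*.

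**Result 1.** *Two complete phenotype networks, each extended by the QTL as a root, are Markov equivalent if and only if they have the same direct phenotypes and their orders differ only within runs. The expected number of pairs lying in a common run is at most $T/\{c(1-c)\}$.*

Equivalence therefore accounts for an arrow error of only $O(1/T)$.

## 3. Conditional mapping and accidental zeros

Regress all phenotypes on the genotype. Let $\hat a$ be the vector of slopes and $\hat\Sigma$ the residual covariance matrix, with divisor $n-1$. Put $\hat\Omega=\hat\Sigma^{-1}$ and $\hat h=\hat\Omega\hat a$. For a set $S$ of phenotypes and $t\notin S$, define

$$N(t\mid S)=\hat h_t-\hat\Omega_{tS}\hat\Omega_{SS}^{-1}\hat h_S.\tag{3.1}$$

Think of $S$ as the phenotypes proposed to lie downstream of $t$. Then $N(t\mid S)$ is the estimated QTL coefficient when $t$ is mapped conditional on its proposed parents, divided by the residual variance. Set

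$$\varepsilon=\sqrt{T/n},\qquad \tau=\varepsilon\sqrt T.$$

The standard errors of the estimated $\theta_t$ are at most of order $\varepsilon$. The corresponding scale for (3.1) is $\tau$.

**Result 2.** *In the model of Section 2, if the causal order is known and $n/T\to\infty$, then thresholding the estimated direct effects has architecture error tending to zero.*

A heuristic count suggests what happens when the order is unknown. The true order exhibits about $cT$ vanishing effects. A wrong order should imitate each of them with probability about $\varepsilon$, and there are $T!=T^{(1+o(1))T}$ orders. Imitations should therefore disappear when $T\varepsilon^c\approx1$, that is, when $n\approx T^{1+2/c}$. The next two sections show that this exponent is correct, although the statistics for different orders are strongly dependent.

## 4. A lower bound for joint inference

Cut the positions into $L$ consecutive blocks whose sizes differ by at most one. Let $B_j$ be the block of the phenotype labeled $j$, and let $Z_j$ indicate that this phenotype is indirect. We write $I$ for mutual information, with natural logarithms.

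**Result 3.** *In the model of Section 2, fix $\eta>0$ and $L\ge1$, and let $n\le T^{1+2/c-\eta}$. For all large $T$,*

$$I(B,Z;D)\le cT\left(\tfrac12\log L+K_c\right),\qquad K_c=10-\log(1-c).$$

The block labels have entropy about $T\log L$. For large $L$ the data supply less than half of it.

**Result 4.** *In the model of Section 2, fix $\eta>0$ and let $n\le T^{1+2/c-\eta}$. There are $\delta_c>0$, depending only on $c$, and an absolute constant $C$ such that every procedure satisfies the following.*

*(a) Its arrow error is at least $\delta_c-o(1)$.*

*(b) If $c\le1/8$, its arrow error is at least $\frac12-C\sqrt{c\log(1/c)}-o(1)$.*

*(c) If $c\le1/8$, its architecture error is at least $c\{1-C/\log(1/c)\}-o(1)$.*

*Parts (a) and (b) hold even if the procedure is given the true architecture $Z$.*

*Remarks.* (1) Tossing coins has arrow error $1/2$, and declaring every effect direct has architecture error $c$. For small $c$, no procedure improves much on these rules. (2) The result covers exact Bayesian model averaging under the correct prior. A faster Markov chain cannot remove the errors.

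## 5. An estimator that attains the exponent

Put $\ell=\log T$, $W=\lceil\ell^8\rceil$ and $\Delta=\ell^6$. Given a proposed order $j_1,\dots,j_T$ of the labels, listed from downstream to upstream, compute

$$N_i=N(j_i\mid\{j_1,\dots,j_{i-1}\}).$$

Call slot $i$ *null* if $|N_i|\le\tau\ell^2$. Call the order *admissible* if every $W$ consecutive slots include at least $cW-\Delta$ null slots. The estimator returns any admissible order, or an arbitrary order if there is none. It declares $j_i$ direct when $|N_i|>T^{1/4}$.

**Result 5.** *In the model of Section 2, fix $\eta\in(0,1]$ and apply the estimator to $n=\lceil T^{1+2/c+\eta}\rceil$ individuals. With probability tending to one, it places every phenotype within $W$ of its true position. Its arrow error is $O(\log^8T/T)$ and its architecture error is $O(T^{-1/4})$.*

Larger samples can be truncated. Results 4 and 5 therefore identify $1+2/c$ as the critical exponent for vanishing arrow error, for every $c\in(0,1)$.

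## 6. Discussion

A single QTL can break almost all equivalences in a large network and still leave the network very expensive to learn. The two halves of joint inference are not symmetric in our model. Knowing the causal order reduces the sample size for the architecture to nearly linear. Knowing the architecture leaves the exponent for the order unchanged.

Li et al. (2010) stressed that causal tests for a QTL and two traits need large samples. Our bound concerns an additional cost, created by the number of traits. Uhler et al. (2013) bounded the volume of distributions that violate strong faithfulness. They pointed out that penalized likelihood rests on a different condition [van de Geer and Bühlmann (2013)]. Result 4 applies to both kinds of method.

For sparse networks with equal error variances and coefficients bounded away from zero, the optimal sample size is logarithmic in $T$ [Gao, Tai and Aragam (2022)]. Lungu et al. (2025) study posterior concentration with equal variances as $n$ grows for a fixed graph. Squires, Wang and Uhler (2020) and Varici et al. (2021) give consistent methods for interventions with unknown targets, under faithfulness-type assumptions. Li et al. (2024) search over permuted Cholesky factors to locate a single shifted variable, and our estimator uses a related device with many targets. To our knowledge, none of this work gives the exponent found here.

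Our results have several limits. They concern one random family of complete networks, and they are asymptotic with large constants. We do not bound the running time of the estimator. The bound on architecture error is informative only for small $c$, whereas the bound on arrow error holds for all $c$. The critical exponent with several QTLs remains open.

## Supplement: Proofs

Phenotypes are indexed by position unless labels are mentioned. We write $[k]=\{1,\dots,k\}$, and $r_{<t}$ for the coordinates of a vector $r$ with index less than $t$. Standard information inequalities can be found in Cover and Thomas (2006).

### S1. Proofs of Results 1 and 2

*Proof of Result 1.* The skeleton determines the direct phenotypes. The v-structures are the triples $Y_u\to Y_v\leftarrow Q$ with $u$ indirect and $v$ direct. Two graphs with the same skeleton are thus equivalent exactly when they agree on each pair of one direct and one indirect phenotype. This means that their orders differ only within runs. The expected number of pairs in a common run is at most $T\sum_{d\ge1}\{c^{d+1}+(1-c)^{d+1}\}\le T/\{c(1-c)\}$. ∎

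Assume from now on that $n/T\to\infty$. Let $\bar e=n^{-1}\sum_iq_ie_i$, and factor

$$(n-1)^{-1}\sum_i(e_i-q_i\bar e)(e_i-q_i\bar e)'=UU',$$

with $U$ upper triangular and of positive diagonal. By Bartlett's decomposition, the entries of $U$ are independent of each other and of $\bar e$. They satisfy $U_{tv}\sim N(0,1/(n-1))$ for $t<v$, and $(n-1)U_{tt}^2\sim\chi^2_{n-1-T+t}$. Define

$$\Lambda=U^{-1},\qquad A=\Lambda R,\qquad g=\Lambda(\theta+\bar e).$$

Then $A$ is upper triangular, $\hat\Omega=A'A$ and $\hat h=A'g$. Let $r(S)$ be the residual of $g$ after projection on the columns $A_v$, $v\in S$. Then

$$N(t\mid S)=\langle A_t,r(S)\rangle,\qquad N(t\mid[t-1])=A_{tt}g_t.$$

Row $t$ of the identity $Ug=\theta+\bar e$ reads

$$U_{tt}g_t=\theta_t+\xi_t,\qquad \xi_t=\bar e_t-\sum_{v>t}U_{tv}g_v.\tag{S.1}$$

Given $\theta$, $U_{tt}$ and $g_{>t}$, the variable $\xi_t$ is centered normal with variance $1/n+\|g_{>t}\|^2/(n-1)$. The mean of $\Lambda'\Lambda$ is $(n-1)/(n-T-2)$ times the identity. Hence $E(\xi_t^2\mid z)\le(1+o(1))\varepsilon^2$.

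At an indirect position, $A_{tt}g_t=R_{tt}U_{tt}^{-2}\xi_t$ is a product of independent factors. For large $T$ this gives

$$E\{(A_{tt}g_t)^2\mid z\}\le3\tau^2\qquad\text{if }z_t=1.\tag{S.2}$$

*Proof of Result 2.* When the order is known, the Cholesky factor $A$ and the vector $g=A\hat a$ are observed. By (S.1), $g_t-\theta_t=O_P(\varepsilon)$, with bounds that do not depend on $t$. Declare $t$ direct when $|g_t|>\sqrt\varepsilon$. The probability of error tends to zero uniformly in $t$. ∎

### S2. Local estimates

In the remaining proofs, $n\ge T^3$ and $T$ is large. The symbol $\tilde O$ hides a fixed power of $\ell$ and constants depending on $c$. Put

$$H=\lceil\ell^9\rceil,\qquad\kappa=c(1-c)^2/40.$$

Call position $t$ *small* if $|g_t|\le T^{-1/4}$, and *large* otherwise. Call it *flanked* if it is small and $|g_{t-1}|,|g_{t+1}|\ge1$. Let $\mathcal G$ be the event that all of the following hold.

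- **(G1)** $\|\Lambda-\mathrm{Id}\|\le2\ell T^{-1/2}$ and $\|g\|^2\le2T$. For all $t$, $|\theta_t|\le\ell$ and $|g_t-\theta_t|\le\varepsilon\ell$. In particular, indirect positions are small.
- **(G2)** In every interval of $h\le H$ positions, the numbers of small positions and of indirect positions are each within $\Delta$ of $ch$.
- **(G3)** In every interval of $h\ge H$ positions, the number of indirect positions is within $h/\ell$ of $ch$, and at least $(1-c)h/4$ positions have $|g_t|\ge1$.
- **(G4)** Every interval of $\lfloor W/2\rfloor$ positions contains at least $\kappa W$ flanked positions.
- **(G5)** For all $v$, $\sqrt T/2\le A_{vv}\le\|A_v\|\le2\sqrt T$. For $s<v$, $|A_{sv}|\le5\ell$. For $0\le k<v$, $|\sum_{s>k}A_{sv}g_s|\le\ell^2\sqrt T$.

The probability that $\mathcal G$ fails is smaller than every fixed power of $1/T$. To see this, use Gaussian and chi-square tails to bound every entry of $U-\mathrm{Id}$ by $\ell/\sqrt n$. This bound and (S.1) give (G1). Conditions (G2)–(G4) follow from (G1) and Hoeffding's inequality applied to $\theta$. Here we use $P(|N(0,1)|\ge1.1)>1/4$, and for (G4) we split the positions by residue modulo 3. Finally, (G5) follows from (G1) and the same tail bounds for $R$, which is independent of $(\Lambda,g)$.

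Let $\mathcal F$ be the $\sigma$-field generated by $z,\theta,\bar e,U$. It determines whether (G1)–(G4) hold. Whenever we condition on $\mathcal F$, we assume that they do. Since $A=\Lambda R$ with $\Lambda$ upper triangular, we have two facts.

- **Columns.** Given $\mathcal F$, the columns of $A$ are independent. For a fixed vector $r$, and given also $R_{tt}$, the variable $\langle A_t,r\rangle$ is normal with standard deviation $\|(\Lambda'r)_{<t}\|\ge\|r_{<t}\|/2$. Its density is therefore at most $1/\|r_{<t}\|$.
- **Rows.** Row $t$ of $A$ depends only on $\mathcal F$ and rows $t,\dots,T$ of $R$. Given $\mathcal F$ and rows $t+1,\dots,T$ of $R$, the entries $A_{tv}$, $v>t$, are independent normals with standard deviation at least $1/2$.

Given $k\ge0$, call a position $t>k$ *near* if $t\le k+H$, and *far* otherwise.

**Lemma 1.** *Assume $\mathcal G$. Let $S=[k]\cup V$, where $V\subset(k,T]$ and $|V|\le W$, and put $r=r(S)$. Let $G$ and $b$ be the Gram matrix and coefficient vector of the regression of $g_{>k}$ on $A_{>k,V}$. Then the eigenvalues of $G$ lie in $[T/16,4WT]$, and $\|b\|=\tilde O(T^{-1/2})$. Moreover:*

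*(i) $r_s=g_s+\tilde O(T^{-1/2})$ for $s\notin S$.*

*(ii) If $t\notin S$ is near, then $N(t\mid S)=A_{tt}r_t+\tilde O(\|r_{<t}\|)=A_{tt}g_t+\tilde O(1)$.*

*(iii) If $t$ is far, then $\|r_{<t}\|\ge\frac14\sqrt{(1-c)(t-k)}$.*

*Proof.* The first $k$ columns of $A$ span the first $k$ coordinates. Hence $r_s=0$ for $s\le k$, and

$$r_s=g_s-\sum_{v\in V}A_{sv}b_v\qquad(s>k).\tag{S.3}$$

By (G5), the square matrix $A_{V,V}$ has least singular value at least $\sqrt T/2-5\ell W\ge\sqrt T/4$. Also $\operatorname{tr}G\le4WT$. This bounds the eigenvalues, and the last part of (G5) then bounds $b$.

Now (S.3) gives (i), and also $r_s=\tilde O(1)$ for every $s$. For near $t$, the sum $N(t\mid S)=\sum_{k<s\le t}A_{st}r_s$ has at most $H$ terms, which gives (ii). For far $t$, (G3) and (i) supply at least $(1-c)(t-k-1)/4-W$ coordinates $s<t$ with $|r_s|\ge0.9$. This gives (iii). ∎

A *tuple at $k$* is a sequence $u=(u_1,\dots,u_W)$ of distinct positions greater than $k$. For its slot $i$, put

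$$S_i=[k]\cup\{u_1,\dots,u_{i-1}\},\qquad N_i=N(u_i\mid S_i),\qquad\rho_i=\|r(S_i)_{<u_i}\|.$$

Expose the columns in the order $u_1,u_2,\dots$. Then $r(S_i)$ is known before column $u_i$ is exposed. Thus, for any set $J$ of slots, numbers $\lambda_i>0$ and function $f\ge0$,

$$E\Big[\prod_{i\in J}f(N_i)\,\mathbf 1\{\rho_i\ge\lambda_i\}\Bigm|\mathcal F\Big]\le\prod_{i\in J}\frac{\int f}{\lambda_i}.\tag{S.4}$$

This bound is useless for slots with tiny $\rho_i$. The next lemma shows that such slots force the tuple to contain many near positions, for which there are few choices.

**Lemma 2.** *Assume $\mathcal G$. Suppose that $\nu$ slots of a tuple at $k$ hold small positions and have $\rho_i<T^{-1/4}/2$. These positions are near, and none exceeds $k+(W-\nu+\Delta)/(1-c)$. The tuple also contains at least $\{(1-c)\nu-\Delta\}/c$ large near positions.*

*Proof.* We may assume $\nu\ge1$. Let $k+h$ be the largest of the $\nu$ positions. Lemma 1(iii) gives $h\le H$. By Lemma 1(i), every large position in $(k,k+h]$ occurs earlier in the tuple. By (G2), there are at least $(1-c)h-\Delta$ of these, so $(1-c)h-\Delta\le W-\nu$. Also $\nu\le ch+\Delta$. The two inequalities give the two claims. ∎

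### S3. Proof of Result 3

More individuals can only increase the information. We may therefore assume that $\eta<2/c-2$ and $n=\lfloor T^{1+2/c-\eta}\rfloor$. Then $n\ge T^3$ and $\varepsilon\ge T^{-1/c+\eta/2}$.

Put $\mathcal S=(z,B,Z)$. This is a function of $(\pi,z)$ that includes $z$, so

$$I(B,Z;D)\le I(\mathcal S;D)=I(\pi,z;D)-I(\pi;D\mid\mathcal S).\tag{S.5}$$

We show that the order within blocks accounts for all but $O(T)$ of the total information.

*Step 1: the total information.* Let $P_0$ be the law of $D$ when all positions are direct. Under $P_0$, the matrix $\Omega=R'R$ is Wishart, and the vector of total effects $R^{-1}\theta$ is $N(0,\Omega^{-1})$ given $\Omega$. So $P_0$ is the same for every $\pi$. We have

$$I(\pi,z;D)\le E\,\mathrm{KL}(P_{D\mid\pi,z}\,\|\,P_0),$$

and we expand the divergence by the chain rule from position $T$ down to position 1.

Let $Y$ be the $n\times(T-t)$ matrix of phenotypes upstream of $t$. Given $Y$, $z$ and $R_{tt}$, the vector $R_{tt}y_t$ is centered normal with covariance $\mathrm{Id}+YY'+(1-z_t)qq'$. Direct positions therefore contribute zero. By convexity, an indirect position contributes at most $\frac12E\log(1+\omega_t)$, where

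$$\omega_t=q'(\mathrm{Id}+YY')^{-1}q=\min_\beta\{\|q-Y\beta\|^2+\|\beta\|^2\}.$$

Let $R_+$ and $\theta_+$ be the upstream parts of $R$ and $\theta$. Put $s=\|\theta_+\|^2$ and take $\beta=R_+'\theta_+/(1+s)$. By (2.1), $E(\|q-Y\beta\|^2\mid\theta)=n/(1+s)$. The matrix $E(R_+R_+')$ is diagonal with entries at most $3T$. Hence $E(\omega_t\mid\theta)\le2n/(1+s)$.

The variable $s$ stochastically dominates a binomial with $T-t$ trials and success probability $(1-c)/4$. It follows that

$$E\omega_t\le\frac{8n}{(1-c)(T-t+1)}.$$

Since $z_t$ is independent of $\omega_t$, Jensen's inequality and $\log T!\ge T\log T-T$ give

$$I(\pi,z;D)\le\frac c2\sum_{j=1}^T\log\frac{9n}{(1-c)j}\le cT\log\frac5{\varepsilon\sqrt{1-c}}.\tag{S.6}$$

*Step 2: the information in one window.* Cut each block into consecutive windows $(k,k+W]$. Let $M$ be the number of positions of the block greater than $k$. Keep only the windows with $M\ge T/\ell^2$. By the chain rule, $I(\pi;D\mid\mathcal S)$ is at least the sum over these windows of

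$$I_k=I\big(\pi(k+1),\dots,\pi(k+W);\,D\bigm|\mathcal S,\pi(1),\dots,\pi(k)\big).$$

Fix a window, and let $J=\{i\le W:z_{k+i}=1\}$. For a tuple $u$ at $k$, put

$$F(u)=\prod_{i\in J}\exp(-N_i^2/\tau^2).$$

Let $\bar F$ be the average of $F(u)$ over the tuples inside the block that satisfy $z_{u_i}=z_{k+i}$ for all $i$.

Under the conditioning in $I_k$, the labels in the window are uniform over the label sequences of these tuples. Also, $F$ can be computed from the labels and $D$. Weighting the uniform law by $F/\bar F$ therefore defines a candidate posterior. The true posterior has nonnegative divergence from this candidate, which yields the variational bound of Barber and Agakov (2003):

$$I_k\ge E\log F(k+1,\dots,k+W)-E\log\bar F\ge-3cW-E\log\bar F.\tag{S.7}$$

The second inequality uses (S.2).

*Step 3: the average $\bar F$.* Call a slot $i\in J$ *free* if $\rho_i<T^{-1/4}/2$. On $\mathcal G$, every other slot of $J$ has $\rho_i\ge\lambda(u_i)$, where

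$$\lambda(t)=\begin{cases}T^{-1/4}/2,&t\text{ near},\\ \frac14\sqrt{(1-c)(t-k)},&t\text{ far}.\end{cases}$$

Suppose that there are $\nu$ free slots. By Lemma 2 they hold near positions, and so do at least

$$d=\max\big(0,\lceil\{(1-c)\nu-\Delta\}/c\rceil\big)$$

slots outside $J$. There are at most $W^{\nu+d}$ ways to designate these $\nu+d$ slots. For each designation and each compatible tuple, bound the factors of $F$ at free slots by 1 and apply (S.4) to the rest.

Let $M_0$ be the number of direct positions among the $M$. By (G3), the weight of a tuple in $\bar F$ is at most $(2/cM)^{|J|}(M_0-W)^{-(W-|J|)}$. We now sum over each coordinate of $u$ separately.

By (G3) and partial summation, the sum of $(t-k)^{-1/2}$ over far indirect positions of the block is at most $4c\sqrt M$. So a slot of $J$ that is not free contributes at most

$$\frac2{cM}\cdot2\tau\left(2HT^{1/4}+\frac{16c\sqrt M}{\sqrt{1-c}}\right)\le p:=\frac{65\,\tau}{\sqrt{(1-c)M}}.$$

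A designated slot, together with its factor $W$, contributes at most $\zeta=2WH/\{c(1-c)M\}$. Note that $1/T\le\zeta=\tilde O(1/T)$. The remaining slots contribute at most $\{M_0/(M_0-W)\}^W\le2$ in total.

Since $\nu+d\ge(\nu-\Delta)/c$, we obtain

$$E(\bar F\,\mathbf 1_{\mathcal G}\mid\mathcal F)\le2p^{|J|}T^{\Delta/c}\sum_{\nu\ge0}(\zeta^{1/c}/p)^\nu\le4p^{|J|}T^{\Delta/c}=:\Theta.$$

The last inequality is where the sample size enters: $p\ge\varepsilon\ge T^{-1/c+\eta/2}\ge2\zeta^{1/c}$.

As $\bar F\le1$, we have $\log\bar F\le\mathbf 1_{\mathcal G}(\log\Theta+\bar F/\Theta)$. Moreover $E|J|=cW$, $\Delta\ell=o(W)$ and $|\log\Theta|=O(W\ell)$. Taking expectations gives $E\log\bar F\le cW\log p+o(W)$, uniformly over the windows.

*Step 4: summation.* By (S.7),

$$I_k\ge cW\left\{\log\frac{\sqrt{1-c}}{65\,\varepsilon}+\frac12\log\frac MT-3\right\}-o(W).$$

The windows cover all but $O(T/\ell^2)$ positions, and $\log(1/\varepsilon)=O(\ell)$. The average of $\log(M/T)$ over the windows tends to $-\log L-1$. Hence

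$$I(\pi;D\mid\mathcal S)\ge cT\left\{\log\frac{\sqrt{1-c}}{65\,\varepsilon}-\frac12\log L-\frac72\right\}-o(T).$$

Insert this bound and (S.6) into (S.5). The terms in $\varepsilon$ cancel, and $\log325+7/2<10$. ∎

### S4. Proof of Result 4

The $Z_j$ are independent Bernoulli variables, and they are independent of $B$. Put $D^+=(D,Z)$ and $\iota=c(\frac12\log L+K_c)$. By Result 3,

$$I(B;D^+)=I(B;D\mid Z)\le\iota T.$$

The entropy of $B$ is $T\log L-O(\log T)$. Subadditivity of conditional entropy and symmetry among the labels give

$$I(B_1;D^+)\le\iota+o(1),\qquad I(B_1,B_2;D^+)\le2\iota+o(1).$$

The same argument with $L=1$ gives $I(Z_1;D)\le cK_c$.

(a) Choose $L$, depending only on $c$, so that $(\iota+\log2)/\log L<2/3$. By Fano's inequality, every estimate of $B_1$ from $D^+$ is wrong with probability at least $1/3$ for large $T$.

Now take a procedure with arrow error $\alpha$. Estimate the position of phenotype 1 as one plus the number of phenotypes declared downstream of it. The mean absolute error is at most $\alpha T$. The resulting block can be wrong only if this error exceeds $T/(12L)$, or if the true position is within $T/(12L)$ of a block boundary. Thus $1/3\le12L\alpha+1/6+o(1)$, and we may take $\delta_c=1/(72L)$.

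(b) If $(B_1,B_2)$ were independent of $D^+$, the declared direction between phenotypes 1 and 2 would contradict their blocks with probability $\frac12(1-1/L)+o(1)$. Pinsker's inequality therefore gives $\alpha\ge\frac12-\frac1{2L}-\sqrt\iota-o(1)$. Take $L=\lceil1/c\rceil$.

(c) Let $\psi=P(Z_1=1\mid D)$. Every classifier of $Z_1$ errs with probability at least

$$E\min(\psi,1-\psi)\ge c-E(\psi;\psi>\tfrac12).$$

For $\psi>1/2$, the divergence of Bernoulli($\psi$) from Bernoulli($c$) is at least $\psi\log(1/c)-\log2\ge\psi\log\{1/(4c)\}$. The mean of this divergence is $I(Z_1;D)$. Hence $E(\psi;\psi>\frac12)\le cK_c/\log\{1/(4c)\}$. ∎

### S5. Proof of Result 5

Put $\gamma=\eta/8$, so that $\varepsilon\le T^{-1/c-4\gamma}$. As in the analysis of convolutional codes [Viterbi (1967)], we show that a surviving path must soon rejoin the true one.

**Lemma 3.** *Outside an event whose probability is smaller than every fixed power of $1/T$, the following holds for all $k\le T-W$. Every tuple at $k$ with at least $cW-\Delta$ null slots satisfies $\{u_1,\dots,u_i\}=(k,k+i]$ for some $i\ge1$.*

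*Proof.* We work on $\mathcal G$. In this proof, call a null slot *free* if $\rho_i<T^{-1/2-\gamma}$, and *paid* otherwise. Let $\nu$ and $\mu$ be the numbers of free and paid slots, so that $\nu+\mu\ge cW-\Delta$.

By Lemma 1, free slots hold near positions, and near positions in null slots are small. So Lemma 2 applies to the free slots, and the large near positions that it supplies occupy slots that are not null. The number $\phi$ of far positions in slots that are not null therefore satisfies

$$\phi\le W-\mu-\nu-\frac{(1-c)\nu-\Delta}c\le\Big(\frac1c-1\Big)\mu+\frac{2\Delta}c.\tag{S.8}$$

Fix $\delta=c(1-c)\gamma\kappa/32$.

*Step 1: few slots are paid.* Classify each slot as free, paid, other near or other far, and choose the positions in all slots that are not paid. There are at most $(4H)^WT^\phi$ ways to do so for given $\phi$.

Apply (S.4) to the paid slots, with $f$ the indicator of $[-\tau\ell^2,\tau\ell^2]$. Use $\lambda_i=T^{-1/2-\gamma}$ at near positions and the bound of Lemma 1(iii) at far ones. Summed over its position, each paid slot contributes $\tilde O(\tau T^{1/2+\gamma})=\tilde O(\varepsilon T^{1+\gamma})$.

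By (S.8), the probability that $\mathcal G$ holds and some qualifying tuple has $\mu$ paid slots is at most

$$T^{o(W)}(\varepsilon T^{1/c+\gamma})^\mu\le T^{-3\gamma\mu+o(W)}.$$

We may therefore assume that every qualifying tuple has $\mu<\delta W$. Such a tuple has at most $(\delta W+2\Delta)/c$ far positions. It thus belongs to a deterministic family of $T^{\delta W/c+o(W)}$ tuples, counting all $k$.

Also $\nu\ge(c-\delta)W-\Delta$. By Lemma 2, the positions in free slots do not exceed $k+W+(\delta W+2\Delta)/(1-c)$. By (G2), they include all but $\delta W/(1-c)+o(W)$ of the small positions between $k$ and that bound. So (G4) shows that at least $3\kappa W/4$ flanked positions $t\in(k+1,k+W)$ occupy free slots.

For such a position $t=u_i$, write $S=S_i$ and $r=r(S)$. Since the slot is free and null, Lemma 1(ii) gives

$$\|r_{<t}\|<T^{-1/2-\gamma},\qquad r_t=\tilde O(T^{-1-\gamma}).\tag{S.9}$$

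It suffices to show that $S=[t-1]$ for one of these $t$.

*Step 2: few of the sets $S$ contain a position beyond $t$.* Suppose that $V=S\cap(t,T]$ is nonempty. Let $b$ be the coefficient vector of Lemma 1 for $S$. Let $G^\circ$ and $b^\circ$ be the Gram matrix and coefficients of the regression of $g_{>t}$ on $A_{>t,V}$. The normal equations for $r$ give

$$G^\circ(b^\circ-b_V)=A_{>t,V}'\,r_{>t}=-A_{(k,t],V}'\,r_{(k,t]}.$$

By (S.9) and Lemma 1, $\|b^\circ-b_V\|=\tilde O(T^{-3/2})$. Since $r_t=g_t-\sum_{v\in V}A_{tv}b_v$, it follows that

$$\Big|g_t-\sum_{v\in V}A_{tv}b_v^\circ\Big|\le T^{-1-3\gamma/4}.\tag{S.10}$$

We also have $\|G^\circ\|\le4WT$. Hence one of two events occurs:

1. $\|A_{>t,V}'\,g_{>t}\|\le T^{-\gamma/4}$;
2. $\|b^\circ\|\ge T^{-1-\gamma/2}$ and (S.10) holds.

For a fixed tuple, the union $E_t$ of these events depends only on $\mathcal F$ and rows $t,\dots,T$ of $R$. Condition on $\mathcal F$ and rows $t+2,\dots,T$.

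The first event has probability at most $2T^{-\gamma/4}$. Indeed, if some $v\in V$ exceeds $t+1$, coordinate $v$ contains the normal term $A_{t+1,v}g_{t+1}$, and $|g_{t+1}|\ge1$. If $V=\{t+1\}$, the event forces $R_{t+1,t+1}\le1$, which has exponentially small probability. The second event also has probability at most $2T^{-\gamma/4}$, because $b^\circ$ is determined before row $t$ is exposed.

Flanked positions are at least two apart. Exposing rows from $T$ downward shows that $E_t$ occurs at $\kappa W/4$ or more flanked positions of the tuple with probability at most

$$2^W(4T^{-\gamma/4})^{\kappa W/4}=T^{-\gamma\kappa W/16+o(W)}.$$

Since $\delta/c\le\gamma\kappa/32$, this bound survives a union over the family in Step 1.

*Step 3: few of the remaining sets omit a position below $t$.* Suppose that $S\subsetneq[t-1]$, and choose $a\in(k,t)\setminus S$. Then $a\ne t-1$, by Lemma 1(i) and (S.9).

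Put $b_v=0$ for $v\notin S$. Equations (S.3) and (S.9) give $A_{vv}b_v=g_v+\tilde O(T^{-1/2})$ for every $v\in(k,t)$. Substituting in the formula for $r_a$ yields

$$\Big|g_a-\sum_{a<v<t}\frac{A_{av}g_v}{A_{vv}}\Big|\le2T^{-1/2-\gamma}.\tag{S.11}$$

Let $E_t'$ be the event that $A_{t-1,t-1}\le2\sqrt T$ and that (S.11) holds for some $a\in(k,t-1)$. This event does not involve the tuple. It depends only on $\mathcal F$ and columns $1,\dots,t-1$.

Given $\mathcal F$, columns $1,\dots,t-2$ and $R_{t-1,t-1}$, the entry $A_{a,t-1}$ has density at most 1. When $A_{t-1,t-1}\le2\sqrt T$, its coefficient in (S.11) is at least $1/(2\sqrt T)$ in absolute value. So $E_t'$ has conditional probability at most $8HT^{-\gamma}$.

Expose the columns in increasing order. The probability that $E_t'$ occurs at $\kappa W/4$ or more flanked positions in $(k+1,k+W)$ is at most $2^W(8HT^{-\gamma})^{\kappa W/4}$. This bound survives a union over $k$.

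Steps 2 and 3 exclude at most $\kappa W/2$ of the $3\kappa W/4$ positions found in Step 1. Any remaining position has $S=[t-1]$, which proves the lemma. ∎

*Proof of Result 5.* On $\mathcal G$, every indirect position has $|N(t\mid[t-1])|\le2\sqrt T\,\varepsilon\ell\le\tau\ell^2$. By (G2), the true order is admissible.

Take any admissible order and apply Lemma 3 repeatedly, starting from $k=0$. Its initial segments equal the true initial segments, as sets, along a sequence of lengths from $0$ to $T$ with gaps at most $W$. Thus every phenotype is within $W$ of its true position, and at most $TW$ pairs are misoriented.

Lemma 1(ii) now applies at every slot. It gives $N_i=A_{tt}g_t+\tilde O(1)$, where $t$ is the true position of the phenotype in that slot. All indirect phenotypes are therefore classified correctly, as are all direct ones with $|\theta_t|>3T^{-1/4}$. The expected proportion of other phenotypes is $O(T^{-1/4})$. The exceptional event contributes $O(1/T)$ to both errors. ∎
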